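# HOW MANY SIGN CHANGES SURVIVE IN THE *GSVD*?

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The smoothing effect of general-form regularization is often explained by arguing that the generalized singular vectors of $(A,L)$ inherit the oscillations of the singular vectors of $A$ when $L$ is well-conditioned. We determine how far this is true when $A$ has singular functions $\cos kt$ on $(0,\pi)$ and singular values $e^{-\omega(k)}$, where $\omega$ is analytic and regularly varying in a sector, with index in $(0,1]$, and $\omega'$ decreases to zero. Let $a=k\omega'(k)$. Over all $L$ with condition number at most a fixed $K>1$, the least number of sign changes of the $k$th generalized singular function is asymptotic to $\min\{k,(2/\pi^2)\,a\log a\}$. If $a\log a=o(k)$, a single $L$ arbitrarily close to the identity leaves only $O(a\log a)$ sign changes for all large $k$ simultaneously.

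*AMS subject classification:* 65F22, 42A05, 42C40.

*Keywords:* Ill-posed problems, generalized SVD, sign changes, Sturm–Hurwitz theorem, local cosine bases.

## 1. Introduction.

This paper deals with the basis in which Tikhonov regularization and truncated GSVD express their solutions. Both methods suppress the generalized singular vectors of $(A,L)$ that belong to small generalized singular values. Hansen [5, Section 3] explains the smoothness of the result, in the sense of few sign changes, in two steps. The first is his Heuristic 3.1, that the singular vectors of $A$ oscillate more as the singular values decrease. For oscillation matrices and kernels this is a theorem [4]. The second step, based on the coefficient bound in his Theorem 3.2, is an informal argument that the property passes to the GSVD when $L$ is well-conditioned. We grant the first step in an ideal form and find the exact limit of the second.

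We work in the real space $H=L^2(0,\pi)$, with norm $\|\cdot\|$ and orthonormal basis $v_0=\pi^{-1/2}$, $v_j=(2/\pi)^{1/2}\cos jt$. We call $j$ the *frequency* of $v_j$, and $P_{<m}$ is the orthogonal projection onto the frequencies below $m$. The number of sign changes $S(x)$ is the least $s$ such that $(0,\pi)$ splits into $s+1$ intervals on each of which $x\ge0$ or $x\le0$ almost everywhere. The letters $c,C$ denote positive constants that may change from line to line.

Let

$$Av_j=\psi_jv_j,\qquad 1=\psi_0>\psi_1>\cdots\to0 .$$

The $j$th singular function then has exactly $j$ sign changes. If $L$ is bounded and invertible, a GSVD of $(A,L)$ consists of functions $x_k$ such that the $Lx_k$ form an orthogonal basis of $H$ and

$$A^2x_k=\gamma_k^2L^*Lx_k,\qquad \gamma_0\ge\gamma_1\ge\cdots>0. \tag{1.1}$$

The ordering is the reverse of that in [5]. We study

$$s_k(K)\equiv\min S(x_k),$$

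where the minimum is over all $L$ with $\kappa(L)=\|L\|\,\|L^{-1}\|\le K$ and all GSVDs of $(A,L)$. The choice $L=I$ shows that $s_k(K)\le k$.

Our main results use the following description of regular decay.

ASSUMPTION 1.1: *We have $\psi_j=e^{-\omega(j)}$, where $\omega$ is strictly increasing on $[0,\infty)$ and $\omega(0)=0$. For large $|z|$, $\omega$ extends analytically to the sector $|\arg z|<\pi/4$, where $z\omega'(z)/\omega(z)\to\beta\in(0,1]$ uniformly as $z\to\infty$. For large real $t$, $\omega'(t)$ decreases to zero.*

Put $\delta(t)=\omega'(t)$ and $a(t)=t\omega'(t)$. Thus $a(k)$ is the local degree of ill-posedness. Under Assumption 1.1 we prove, for every fixed $K>1$,

$$s_k(K)=(1+o(1))\min\Big\{k,\ \frac{2}{\pi^2}\,a(k)\log a(k)\Big\}. \tag{1.2}$$

The middle rows of the following table are instances of (1.2). The first and last rows are proved along the way.

| $\psi_k$ | $s_k(K)$ for fixed $K>1$ |
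|---|---|
| $(1+k)^{-r}$ | $O(1)$ |
| $\exp(-k^\beta)$, $0<\beta<1$ | $\sim(2\beta^2/\pi^2)\,k^\beta\log k$ |
| $\exp(-bk/\log k)$ for large $k$ | $\sim\min\{1,2b/\pi^2\}\,k$ |
| $\exp(-bk)$ | $k-O(1)$ |

In the third row, asymptotically all sign changes are guaranteed to survive exactly when $b\ge\pi^2/2$.

The minimizing $L$ in (1.2) may depend on $k$. However, when $a(t)\log a(t)=o(t)$ we construct one $L$, arbitrarily close to $I$, that attains the order in (1.2) for all large $k$.

Total positivity of $A$ does not prevent this loss. For $0<\beta<1$, take $\omega(z)=\sum_{q\ge1}\log(1+z^2q^{-2/\beta})$. Comparison with an integral gives $\omega(z)\sim cz^\beta$ for $|\arg z|\le\pi/3$, and Cauchy's estimates then give Assumption 1.1. This $A$ is a product of Neumann Green's operators, so its kernel is totally nonnegative.

The closest earlier results are versions of the Sturm–Hurwitz theorem, by which a nonzero function with no frequencies below $k$ has at least $k$ sign changes. Eremenko and Novikov [3] treat Fourier integrals with an exact spectral gap. Kozlovski [8, Theorem 4.1] allows low coefficients whose sum is at most of order $4^{-k}$ times the $k$th coefficient. Steinerberger [11] and Jiang [7] give quantitative versions that involve a derivative norm or ratios of Lebesgue norms. In our problem the coefficients just below $k$ need not be small, and $x_k$ need not be continuous. We know of no earlier form of (1.2).

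Section 2 sharpens the coefficient bound of [5]. Sections 3 and 4 prove the lower and upper bounds in (1.2). Section 5 constructs a localized orthonormal basis, from which Section 6 obtains the single operator $L$.

## 2. The coefficients of the generalized singular functions

The bound in [5, Theorem 3.2] is of first order in $\psi_k/\psi_j$. An elementary argument gives second order, which is needed for the constant in (1.2).

THEOREM 2.1: *Let $\kappa(L)\le K$, and write $x_k=\sum_j\xi_jv_j$ with $\|x_k\|=1$. Then*

$$|\xi_j|\le\min\{1,\ K^2(\psi_k/\psi_j)^2\}. \tag{2.1}$$

*If $\psi_m\le\psi_k/(2K)$, then*

$$\|P_{<m}x_k\|\ge\tfrac34K^{-4}. \tag{2.2}$$

PROOF: Scale $L$ so that $\|L^{-1}\|=1$. The $\gamma_j$ are the singular values of $AL^{-1}$, so $\psi_k/K\le\gamma_k\le\psi_k$. By (1.1), $\|A^2x_k\|\le K^2\psi_k^2$, which gives (2.1). Also $\|Ax_k\|=\gamma_k\|Lx_k\|\ge\psi_k/K$. Splitting $\langle x_k,A^2x_k\rangle$ at frequency $m$ yields

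$$\psi_k^2/K^2\le K^2\psi_k^2\,\|P_{<m}x_k\|+\psi_k^2/(4K^2),$$

and (2.2) follows. ■

We also record some consequences of Assumption 1.1, obtained by integrating $\omega'/\omega$. As $t\to\infty$ with $r>0$ fixed,

$$a(t)\sim\beta\omega(t),\qquad \omega(rt)\sim r^\beta\omega(t),\qquad \delta(rt)\sim r^{\beta-1}\delta(t). \tag{2.3}$$

For large $t$, the function $t^{-\beta/2}\omega(t)$ increases, and $|\omega(z)|\le C\omega(t)$ for $|z-t|\le t/2$. In particular, $a(t)$ grows at least like a power of $t$.

## 3. The sign changes that must survive

We use the classical fact that heat flow does not create sign changes (Sturm; Pólya [10]). The form below follows from the version for continuous periodic functions by even extension and approximation.

LEMMA 3.1: *Let $\mu$ be an element of $H$, or a finite combination of point masses in $[0,\pi]$, with at most $s$ sign changes. For every $\tau>0$, the function $\sum_je^{-\tau j^2}\langle\mu,v_j\rangle v_j$ has at most $s$ sign changes.*

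The next proof combines this lemma with a sampling argument of Logan and with Jensen's formula; cf. [3, Propositions 1 and 2]. It does not need Assumption 1.1.

THEOREM 3.2: *Let $\kappa(L)\le K$ and $0<\eta<\delta\le1$. Suppose that $m=k+\lceil\delta^{-1}\log 2K\rceil\le2k$ and that $\psi_{j+1}\le e^{-\delta}\psi_j$ for $j<m$. Then, for $0<T\le\pi$,*

$$S(x_k)\ge\Big\lfloor\frac{kT}{\pi}\Big\rfloor-C\,e^{\pi T/(2\eta)}\log\frac{2K}{\delta-\eta}, \tag{3.1}$$

*where $C$ is an absolute constant.*

PROOF: Put $\tau=\delta/(2k)$ and

$$y=\sum_j\xi_je^{\tau(k^2-j^2)}v_j=\sum_jc_j\cos jt .$$

By Lemma 3.1, $S(y)\le S(x_k)$. The exponent $\tau(k^2-j^2)$ is at most $\delta(k-j)$ for every $j$. Hence (2.1) gives

$$|c_j|\le K^2e^{-\delta|j-k|}.$$

Since $\tau(m^2-k^2)\le\frac32(1+\log2K)$, Eq. (2.2) gives a point $t_0$ with $|y(t_0)|\ge cK^{-6}$.

Define $h(z)=\sum_jc_j\cos(jt_0+(j-k)z)$. This function is real on the real axis, $h(0)=y(t_0)$, and $|h(z)|\le3K^2/(\delta-\eta)$ for $|\operatorname{Im}z|\le\eta$.

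The map $z\mapsto\tanh(\pi z/(4\eta))$ takes this strip onto the unit disc. It takes $[-T,T]$ onto $[-r,r]$, where $\log(1/r)\ge2e^{-\pi T/(2\eta)}$. By Jensen's formula, the number $Z$ of zeros of $h$ in $[-T,T]$ satisfies

$$Z\le C\,e^{\pi T/(2\eta)}\log\frac{2K}{\delta-\eta}.$$

For integers $q$ we have

$$y(t_0+q\pi/k)=(-1)^qh(q\pi/k).$$

The interval $[-T,T]$ contains $2\lfloor kT/\pi\rfloor$ closed intervals of this grid, and at most $2Z$ of them contain a zero of $h$. Each of the others gives a zero of $y$ of odd order, and these zeros are distinct modulo $2\pi$. Since $y$ is even and $2\pi$-periodic, it has exactly $2S(y)$ such zeros per period. This proves (3.1). ■

COROLLARY 3.3: *If $\psi_{j+1}\le e^{-\delta}\psi_j$ for all $j$, with $\delta>0$ fixed, then $s_k(K)\ge k-C_\delta\log2K$. Under Assumption 1.1, the lower bound in (1.2) holds.*

PROOF: For the first claim we may assume $\delta\le1$. Take $T=\pi$ and $\eta=\delta/2$. If $m>2k$, the claim is trivial for $C_\delta$ large enough.

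For the second claim, fix a small $\varepsilon>0$ and take

$$\delta=\omega'((1+\varepsilon)k),\qquad \eta=(1-\varepsilon)\delta,\qquad T=\min\Big\{\pi,\ (1-\varepsilon)\frac{2\eta}{\pi}\log a(k)\Big\}.$$

For large $k$ we have $m\le(1+\varepsilon)k$. The hypothesis on the $\psi_j$ then holds because $\omega'$ eventually decreases to zero. The subtracted term in (3.1) is $O(a(k)^{1-\varepsilon}\log k)=o(a(k))$, which is negligible compared with $kT$. Now use (2.3) and let $\varepsilon\to0$. ■

REMARK: Theorem 3.2 also holds for the matrix pairs of [5], including rectangular $L$, if $A$ has $n>m$ columns and its right singular vectors are the cosines sampled at the midpoints of a uniform grid. Let $Z$ now denote $A$ stacked on $L$. Then $A^TAx=\sigma^2Z^TZx$, so Theorem 2.1 applies with $K=\kappa(Z)$, which is $\kappa(X)$ in the notation of [5]. One applies Lemma 3.1 to point masses at the grid points. The coefficients with $j\ge n$ are bounded by $\sqrt2$, so only the constant changes.

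## 4. Sharpness of the lower bound

We first show that an approximate singular function of $A$ is an exact generalized singular function for some $L$ near $I$.

LEMMA 4.1: *There are absolute constants $\rho_0$ and $C$ with the following property. If $\rho\le\rho_0$, $\|x\|=1$, $\|\psi_k^{-2}A^2x-x\|\le\rho$ and $\psi_{k+1}\ge(1-\rho)\psi_k$, then $s_k(1+C\rho)\le S(x)$.*

PROOF: Put $r=\psi_k^{-2}A^2x-x$, and use the symmetric rank-two update familiar from quasi-Newton methods:

$$M=I+rx^*+xr^*-\langle r,x\rangle xx^* .$$

Then $\|M-I\|\le3\rho$ and $A^2x=\psi_k^2Mx$. Complete $x$ to a GSVD of $(A,M^{1/2})$, and let $\gamma_0'\ge\gamma_1'\ge\cdots$ be the values belonging to the other functions. Since $\gamma_k'$ equals $\gamma_k$ or $\gamma_{k+1}$, the number $t=(\psi_k/\gamma'_k)^2-1$ is $O(\rho)$.

Replace $M$ by $M+t(Mx)(Mx)^*/\langle x,Mx\rangle$. This changes the value belonging to $x$ into $\gamma_k'$ and leaves all the other functions and values unchanged. Hence $x$ can be listed in position $k$. Take for $L$ the square root of the new operator. ■

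THEOREM 4.2: *Under Assumption 1.1, Eq. (1.2) holds for every fixed $K>1$.*

PROOF: Only the upper bound remains. Fix $0<\varepsilon<1/4$, on which constants may depend, and let $k\to\infty$. Write $\delta=\delta(k)$, $a=a(k)$ and $R=(\log a)^{1/2}$. We may assume $\delta R^2\le\pi^2/2$, since otherwise $L=I$ suffices.

*A window with one-sided decay.* Put

$$Y=2(1+\varepsilon)\delta,\qquad \nu=\frac{\pi}{(1+\varepsilon)Y},\qquad T_1=\frac{(1+\varepsilon)\log a}{\nu}=(1+\varepsilon)^3\,\frac{2\delta}{\pi}\log a,$$

$$g(z)=\exp\big(-\cosh\nu(z-iY/2)\big),\qquad \Gamma(s)=\nu\int_{-T_1}^{T_1}g(t)e^{-ist}\,dt .$$

The function $\Gamma$ is real because $g(-t)=\overline{g(t)}$. For $0\le\operatorname{Im}z\le Y$ we have $|g(z)|\le\exp(-c\cosh(\nu\operatorname{Re}z))$. Extending the integral to the whole line therefore changes it by $O(\exp(-ca^{1+\varepsilon}))=o(e^{-Yk})$. Moving the line of integration to $\operatorname{Im}z=Y/2$ and to $\operatorname{Im}z=Y$ gives

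$$\Gamma(0)\ge c,\qquad |\Gamma(s)|\le C\quad(s\in\mathbb R),\qquad |\Gamma(s)|\le Ce^{Ys}\quad(-k\le s\le0). \tag{4.1}$$

With $\operatorname{sinc}u=(\sin u)/u$ and $p=\lceil Ra\rceil$, define

$$E(s)=\Gamma(s)\,\operatorname{sinc}^2(R\delta s)\,\operatorname{sinc}^p\Big(\frac{6s}{\varepsilon k}\Big).$$

Then

$$|E(s)|\le C\,3^{-p}(k/s)^2\qquad\text{for }|s|\ge\varepsilon k/2. \tag{4.2}$$

Moreover, $E$ is the Fourier transform of a continuous function $f$ with $f(-t)=\overline{f(t)}$ and support in $[-T,T]$, where

$$T=T_1+2R\delta+6p/(\varepsilon k)\sim T_1.$$

We show that $s_k(K)\le(1+\varepsilon)kT/\pi$ for large $k$. Letting $\varepsilon\to0$ then proves the theorem. If $T\ge\pi$ the inequality is trivial, so let $T<\pi$.

By Parseval's formula and the Cauchy–Schwarz inequality, $\sum_{l\in\mathbb Z}E(l)^2\ge\pi E(0)^2/T$. Together with (4.2), this gives

$$z\equiv\sum_{|l|\le\varepsilon k/2}E(l)v_{k+l},\qquad \|z\|^2\ge\frac{c}{\delta R^2}\ge c. \tag{4.3}$$

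*Sampling and smoothing.* Put $k'=(1+\varepsilon)k$. At each point $t=q\pi/k'$, $q\in\mathbb Z$, place the mass $(2\pi/k')\operatorname{Re}(e^{ikt}f(t))$. The resulting measure is even. By Poisson's formula, its Fourier coefficients are

$$b_j=\sum_{q\in\mathbb Z}\big[E(j-k+2qk')+E(-j-k+2qk')\big].$$

Let $h_j=\exp(\sqrt a\,(1-j^2/k^2))$ and

$$x=2^{-1/2}h_0b_0v_0+\sum_{j\ge1}h_jb_jv_j .$$

At most $k'T/\pi+1$ nonzero masses lie in $[0,\pi]$, so Lemma 3.1 gives $S(x)\le k'T/\pi$. Since $\psi_{k+1}/\psi_k\to1$, Lemma 4.1 finishes the proof once we show that both $x$ and $\psi_k^{-2}A^2x$ are within $o(\|z\|)$ of $z$.

*The residual.* Let $m_j$ stand for either $h_j$ or $h_j\psi_j^2/\psi_k^2$.

For $j>(1+\varepsilon/2)k$ we have $|b_j|\le C$ and $m_j\le\exp(-2\sqrt a\,(j-k)/k)$. These terms contribute $o(1)$.

For the remaining $j$ we have $m_j\le e^{Ca}$. By (4.2), $b_j=E(j-k)+O(3^{-p})$ there, and $b_j=O(3^{-p})$ if $j<(1-\varepsilon/2)k$. Since $p/a\to\infty$, these errors also contribute $o(1)$.

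Finally, let $j=k+l$ with $|l|\le\varepsilon k/2$. By (2.3), $|\log m_j|\le Y|l|$ for large $k$, and $m_j\le1$ when $l\ge0$. Hence (4.1) gives $|\Gamma(l)(m_j-1)|\le C\delta|l|$. Since $R\delta\le1$ for large $k$,

$$\sum_{|l|\le\varepsilon k/2}E(l)^2(m_{k+l}-1)^2\le C\sum_{l\in\mathbb Z}\delta^2l^2\operatorname{sinc}^4(R\delta l)\le\frac{C}{\delta R^3}.$$

This is $o(\|z\|^2)$ by (4.3). ■

REMARK: For $\psi_j=(1+j)^{-r}$, take $x=\sum_jj^{2p}e^{-pj^2/k^2}v_j$ with an integer $p>r$. Up to a factor, this is the derivative of order $2p$ of the periodic heat kernel. Approximating the derivative by central differences and using Lemma 3.1 gives $S(x)\le p$. As $k\to\infty$,

$$\frac{\|\psi_k^{-2}A^2x-x\|^2}{\|x\|^2}\to\frac{\int_0^\infty(u^{-2r}-1)^2u^{4p}e^{-2pu^2}du}{\int_0^\infty u^{4p}e^{-2pu^2}du}.$$

The right side tends to zero as $p\to\infty$. By Lemma 4.1, $s_k(K)$ is bounded in $k$ for each $K>1$.

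## 5. A localized orthonormal basis

To treat all $k$ with one $L$, the functions $Ax_k$ must be exactly orthogonal and complete. We obtain this by joining local cosine bases whose cell length depends on the frequency. In this section and the next we assume, in addition to Assumption 1.1,

$$a(t)\log a(t)=o(t). \tag{5.1}$$

If the rows and columns of a matrix $T$ carry integer frequencies $j$ and $\zeta$, let $T^\Phi$ be the matrix obtained by multiplying each entry by $e^{\Phi(j)-\Phi(\zeta)}$. Operators on $H$ are represented in the basis $v_j$. Fix $\lambda\ge2$, and call $\Phi$ *admissible* if

$$|\Phi(j)-\Phi(j')|\le\lambda|\omega(j)-\omega(j')|\qquad\text{for all integers }j,j'\ge0 .$$

Constants in this section depend only on $\omega$ and $\lambda$.

THEOREM 5.1: *Suppose that Assumption 1.1 and (5.1) hold. For every $0<\varepsilon<1$ there is an orthonormal basis $U=[u_0,u_1,\ldots]$ of $H$, with nondecreasing integer frequencies $\zeta_k\in[k/2,2k]$, such that:*

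(a) *$\|U^\Phi-U\|\le\varepsilon$ for all admissible $\Phi$;*

(b) *$\|A^{-2}u_0-v_0\|\le\varepsilon$;*

(c) *for large $k$ there is a function $f_k$, supported in an interval of length at most $C\delta(k)\log a(k)$, with $\|u_k-f_k\|\le e^{-\lambda\omega(\zeta_k)}$.*

We first describe one level of the construction. Let $n$ be a large power of two, and put

$$\delta=\delta(n),\qquad \Lambda=100\lambda/\beta,\qquad p_0=\lceil4\Lambda a(n)\rceil .$$

Let $N$ be the largest power of two for which $\ell\equiv\pi/N\ge8\Lambda\delta(1+\log p_0)$. Then $\ell$ is of order $\delta\log a(n)$. As $n\to\infty$ we have $N\to\infty$, $N=o(n)$ and $\delta N\to0$.

Following the standard construction of cutoff functions [6, Section 1.3], convolve $\pi/2$ times the Heaviside function with centered box kernels of integral one. Use two boxes of width $\ell/4$, and one of width $4\Lambda\delta/q$ for each $q=1,\ldots,p_0$. The resulting function $\theta$ rises from $0$ to $\pi/2$ within $[-\ell/2,\ell/2]$ and satisfies $\theta(t)+\theta(-t)=\pi/2$.

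Differentiating a box of width $d$ costs a factor $2/d$ in the maximum norm. In the submultiplicative norm

$$|f|_*=\sum_{p\le p_0}\frac{(\Lambda\delta)^p}{p!}\|f^{(p)}\|_\infty$$

we therefore have $|\theta^{(q)}|_*\le\pi(8/\ell)^q$ for $q=0,1,2$. Consequently

$$|(e^{i\theta})''|_*\le\big(|\theta''|_*+|\theta'|_*^2\big)e^{|\theta|_*}\le CN^2. \tag{5.2}$$

For $r=0,\ldots,N-1$, put $b_r(t)=\sin\theta(t-r\ell)\,\cos\theta(t-(r+1)\ell)$. Omit the first factor if $r=0$ and the second if $r=N-1$. The *local cosines of level $n$* are

$$(2/\ell)^{1/2}\,b_r(t)\cos\zeta(t-r\ell),\qquad \zeta=\begin{cases}(l+\frac12)N,&r<N-1,\\ lN,&r=N-1,\end{cases}\qquad l=0,1,\ldots,$$

with an extra factor $2^{-1/2}$ when $\zeta=0$. We call $\zeta$ their frequency.

These functions form an orthonormal basis of $H$ [1, 2]. For $n'\in\{n,2n\}$, those with $\zeta<n'$ also form an orthonormal basis for the midpoint rule with $n'$ points [9]. Indeed, in both cases they arise from the cosine bases of the separate cells by rotating the pairs of values at $r\ell\pm t$, $0<t<\ell/2$.

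Let $G$ map a coefficient sequence to its local cosine expansion. Let $I_{n'}$ denote interpolation at the $n'$ midpoints by elements of $H_{n'}=\operatorname{span}\{v_j:j<n'\}$. Let $G_{n'}$ be the restriction of $I_{n'}G$ to the coordinates with $\zeta<n'$. It is an orthogonal map onto $H_{n'}$.

LEMMA 5.2: *Let $\alpha$ be a unit vector whose nonzero coordinates all have the same frequency $\zeta<n'$. For $s>0$, the parts of $G\alpha$ and of $G_{n'}\alpha$ with $|j-\zeta|\ge s$ have norm at most*

$$C(N/s)^2e^{-\Lambda\delta\min\{s,2n\}}. \tag{5.3}$$

*Moreover, $\|G_{n'}^\Phi-G_{n'}\|\to0$ as $n\to\infty$, uniformly over all $\Phi$ with Lipschitz constant at most $\Lambda\delta$.*

PROOF: On the circle of length $2\pi$, extend the interior $b_r$ by zero, and replace $b_0$ and $b_{N-1}$ by half their even extensions. Then $G\alpha$ is the restriction of $F(t)+F(-t)$, where $F=\operatorname{Re}(e^{i\zeta t}h)$ and $h$ is a combination of these bells with coefficients of modulus at most $(2/\ell)^{1/2}|\alpha_r|$.

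The supports have length $O(\ell)$ and bounded overlap, so $\|h^{(p+2)}\|\le C\|(e^{i\theta})^{(p+2)}\|_\infty$. Let $\tau(s)$ be the norm of the stated part of $G\alpha$. Since $|j+\zeta|\ge|j-\zeta|$, Parseval's formula gives $s^{p+2}\tau(s)\le C\|h^{(p+2)}\|$. Summing over $p$ and using (5.2),

$$s^2\tau(s)\sum_{p\le p_0}\frac{(\Lambda\delta s)^p}{p!}\le CN^2 .$$

Since $\sum_{p\le p_0}u^p/p!\ge e^u/2$ for $0\le u\le p_0/2$, this proves (5.3) for $G\alpha$.

Interpolation maps $v_j$ to a multiple of $v_{j'}$, where $j'=\operatorname{dist}(j,2n'\mathbb Z)$, and $|j'-\zeta|\le|j-\zeta|$. On each range $qn'\le j<(q+1)n'$ it has norm at most $\sqrt2$. The stated part of $G_{n'}\alpha$ thus has norm at most

$$\sqrt2\sum_{q\ge0}\tau(\max\{s,(q-1)n'\}).$$

This gives (5.3) for $s\le2n$. For larger $s$ the part is zero.

For the last claim, group the columns by their frequency $q'N/2$ and the rows into the ranges $qN/2\le j<(q+1)N/2$. Put $d=|q-q'|$ and $\eta=\Lambda\delta N/2$, so that $\eta\to0$. By (5.3), or by orthogonality if $d\le1$, the corresponding block of $G_{n'}^\Phi-G_{n'}$ has norm at most

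$$C(1+d)^{-2}e^{-\eta(d-1)}\big(e^{\eta(d+1)}-1\big)\le C(1+d)^{-2}\min\{1,\eta(d+1)\}.$$

The sum over $d$ tends to zero, and Schur's test applies. ■

PROOF OF THEOREM 5.1: Call an operator *negligible* at level $n$ if its norm is $O(e^{-\Lambda a(n)/10})$. Powers of $n$ are $e^{o(a(n))}$. Summing over $\zeta$ in Lemma 5.2 and its proof therefore gives two facts:

1. A submatrix of $G_{n'}$ whose row and column frequencies differ by at least $n/8$ is negligible.
2. $G_{n'}-G$ is negligible on the coordinates with $\zeta\le n'-n/8$.

Put $\rho_n=e^{-\lambda\omega(4n)}$. By (2.3), $\Lambda a(n)/10\ge2\lambda\omega(4n)$ for large $n$. Hence a negligible $T$ with all frequencies below $4n$ satisfies $\|T^\Phi\|\le C\rho_n$ for every admissible $\Phi$.

*Passing from one level to the next.* Define the isometry

$$J_n=G_{2n}G_n^*:H_n\to H_{2n},$$

where both factors belong to level $n$. Let $W_n$ consist of the $n$ columns of this $G_{2n}$ with $n\le\zeta<2n$. They form an orthonormal basis of the complement of $J_nH_n$ in $H_{2n}$.

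Let $\Pi_n$ project onto the frequencies in $[3n/4,5n/4]$, and define on $H_n$

$$J_n^\circ=P_{<3n/4}+\Pi_nJ_n\Pi_n .$$

We claim that $J_n-J_n^\circ$ is negligible. Facts 1 and 2 show that

$$(J_n-I)P_{<3n/4}=(G_{2n}-G_n)G_n^*P_{<3n/4}$$

is negligible. Since $J_n$ is an isometry, so is $P_{<3n/4}J_nP_{\ge3n/4}$. The remaining piece, $P_{>5n/4}J_n$, is negligible by Fact 1.

On the frequencies $j\ge n/2$, an admissible $\Phi$ has Lipschitz constant at most $\lambda\delta(n/2)\le\Lambda\delta$. Applying Lemma 5.2 to $\pm\Phi(\max\{j,n/2\})$ gives, uniformly in $\Phi$,

$$\|(J_n^\circ)^\Phi-J_n^\circ\|\to0,\qquad \|(P_{\ge n/2}W_n)^\Phi-P_{\ge n/2}W_n\|\to0. \tag{5.4}$$

*Passing to the limit.* The operators $J_{2n}^\circ,J_{4n}^\circ,\ldots$ all act as the identity on the range of $J_n^\circ$. Thus $\|(J_{2n}-I)J_n\|\le C\rho_n$, and the isometry

$$\hat J_n=\lim_{q\to\infty}J_{2^qn}\cdots J_{2n}J_n:H_n\to H$$

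exists.

Expand each factor as $J_m^\circ+(J_m-J_m^\circ)$. A run of consecutive factors $J^\circ_m$ equals its rightmost factor, so by (5.4) its weighted norm is at most $2$. A term with $q$ negligible factors contains at most $q+1$ runs. Therefore

$$\|(\hat J_n-J_n^\circ)^\Phi\|\le2\Big(\prod_{q\ge0}(1+C\rho_{2^qn})-1\Big)\le C\rho_n. \tag{5.5}$$

*The basis.* For a large power of two $n_0$, let

$$U=[\,\hat J_{n_0},\ \hat J_{2n_0}W_{n_0},\ \hat J_{4n_0}W_{2n_0},\ \ldots\,].$$

The columns of the first block have frequencies $0,\ldots,n_0-1$. The others keep their frequencies from $W_n$, in increasing order. Since $\hat J_n=\hat J_{2n}J_n$, the columns are orthonormal, and the first $n$ of them span $\hat J_nH_n$ for each level $n\ge n_0$. They are complete because $\hat J_nv_j\to v_j$ for every $j$.

By (5.4), (5.5) and Fact 1, the block $\hat J_{2n}W_n$ differs from

$$B_n=J_{2n}^\circ P_{\ge n/2}W_n$$

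by $O(\rho_n)$ in every admissible weighted norm, and $\|B_n^\Phi-B_n\|\to0$ uniformly in $\Phi$. The nonzero rows of $B_n$ have frequencies in $[n/2,5n/2]$, and each frequency lies in at most three such intervals. The first block is handled directly by (5.4) and (5.5). Hence (a) holds when $n_0$ is large. So does (b), by (5.5) with $\Phi=2\omega$.

For (c), write $u_k=\hat J_{2n}I_{2n}\varphi$, where $\varphi$ is a local cosine of level $n$. By (5.5), $u_k$ is within $C\rho_n$ of $J_{2n}I_{2n}\varphi=I_{4n}f_k$. Here $f_k$ is the combination of the local cosines $\varphi'$ of level $2n$ and frequency below $2n$, whose coefficients are the inner products of $\varphi$ and $\varphi'$ in the midpoint rule with $2n$ points.

Only those $\varphi'$ whose support meets that of $\varphi$ occur, so $f_k$ has the required support. By Fact 2 at level $2n$, $\|I_{4n}f_k-f_k\|\le C\rho_n$. Finally, $C\rho_n\le e^{-\lambda\omega(\zeta_k)}$ for large $n$, because $\zeta_k<2n$. ■

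## 6. One operator $L$ for all large indices

Let $c_\beta=(1-2^{-\beta})/2$, and fix $\lambda$ with $(\lambda-1)c_\beta\ge12$. With the basis of Theorem 5.1, put

$$e_k=e^{-\omega(\zeta_k)},\qquad z_k=e_kA^{-1}u_k .$$

The $z_k$ are the columns of $U^\omega$. Taking $\Phi=\lambda|\omega-\omega(\zeta_k)|$ in (a) gives

$$\sum_je^{2\lambda|\omega(j)-\omega(\zeta_k)|}\langle u_k,v_j\rangle^2\le4. \tag{6.1}$$

LEMMA 6.1: *For large $k$, $|z_k|\le e_k^5$ outside an interval $\mathcal I_k$ of length at most $C\delta(k)\log a(k)$.*

PROOF: Write $\zeta=\zeta_k$, $\delta=\delta(\zeta)$, $a=a(\zeta)$ and $p=\lceil a\rceil$. By convolving an indicator function with $p$ equal boxes, choose $0\le\chi\le1$, equal to $1$ on $[\zeta/2,2\zeta]$ and supported in $[\zeta/4,3\zeta]$, with $|\chi^{(q)}|\le(Cp/\zeta)^q$ for $q\le p$. Put

$$m(s)=\chi(|s|)\,e^{\omega(|s|)-\omega(\zeta)},$$

and let $Mv_j=m(j)v_j$. We estimate the three terms of

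$$z_k=(z_k-Mu_k)+M(u_k-f_k)+Mf_k .$$

For $j\notin[\zeta/2,2\zeta]$, Eq. (2.3) gives $|\omega(j)-\omega(\zeta)|\ge c_\beta\max\{\omega(j),\omega(\zeta)\}$. By (6.1), $|\langle z_k,v_j\rangle|\le2e_k^6\psi_j^6$ for these $j$. The first term is therefore uniformly $O(e_k^6)$.

Since $m\le e_k^{-3}$, property (c) bounds the second term uniformly by $C\zeta^{1/2}e_k^{\lambda-3}\le e_k^6$.

Cauchy's estimates for $e^\omega$ and Leibniz's rule give

$$|m^{(p)}|\le e^{C\omega(\zeta)}(Cp/\zeta)^p\le(C\delta)^p .$$

The inverse Fourier transform of $m$ is thus bounded by $C\zeta(C\delta/|t|)^p$. The third term is its convolution with the even periodic extension of $f_k$. At distance at least $\delta\log a$ from the support of $f_k$, this term is at most $C\zeta(C/\log a)^p$, which is below $e_k^6$ for large $k$. ■

Small tails can still change sign many times. We now cover them with a positive function while keeping the orthogonality exact.

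THEOREM 6.2: *Suppose that Assumption 1.1 and (5.1) hold. There is a constant $C$, depending only on $\omega$, such that for every $\varepsilon>0$ there is an invertible $L$ with $\|L-I\|\le\varepsilon$ for which the generalized singular values of $(A,L)$ are distinct and*

$$S(x_k)\le C\,a(k)\log a(k)\qquad\text{for all sufficiently large }k. \tag{6.2}$$

PROOF: It suffices to obtain $\|L-I\|\le C\varepsilon$ for small $\varepsilon$. Take the basis of Theorem 5.1 and a large index $k_0$.

*Adding a positive function.* Starting from $w_{k_0-1}=u_0$, define for $k\ge k_0$

$$\tilde u_k=\cos\alpha_k\,u_k+\sin\alpha_k\,w_{k-1},\qquad w_k=\cos\alpha_k\,w_{k-1}-\sin\alpha_k\,u_k .$$

The angles $\alpha_k\in(0,\pi/2)$ will be chosen in turn, with $\tan\alpha_k\in[e_k^3,2e_k^3]$. Put $\tilde u_0=\lim w_k$, and $\tilde u_k=u_k$ for $0<k<k_0$. The $\tilde u_k$ are orthonormal.

By (6.1), $\|A^{-2}u_k\|\le2e_k^{-2}$. Together with (b), this gives, for any such choice of angles,

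$$\|A^{-2}w_k-v_0\|\le\varepsilon+6\sum_{q\ge k_0}e_q\le2\varepsilon. \tag{6.3}$$

The function $y_k=A^{-1}w_{k-1}$ therefore satisfies $|\langle y_k-v_0,v_j\rangle|\le2\varepsilon\psi_j$. Since $\sum\psi_j<\infty$ and $\pi^{-1/2}>1/2$, we have $y_k\ge1/2$ everywhere when $\varepsilon$ is small.

Define $x_k=e_kA^{-1}\tilde u_k$ for all $k$. For $k\ge k_0$,

$$x_k=\cos\alpha_k\,(z_k+by_k),\qquad b=e_k\tan\alpha_k\in[e_k^4,2e_k^4].$$

By Lemma 6.1, $x_k>0$ outside $\mathcal I_k$.

*Counting the zeros in $\mathcal I_k$.* Use $\zeta,\delta,a,p$ as in the proof of Lemma 6.1. By (6.1), the $j$th coefficient of $F=z_k+by_k$ has modulus at most $4\psi_j/e_k$.

For $j\ge\zeta$ we have $\omega(j)\ge\omega(\zeta)(j/\zeta)^{\beta/2}$, and also $p\le2\omega(\zeta)$. Hence $j^p\psi_j^{1/2}\le(C\zeta)^p$ for all $j$. Since $e_k^{-1}\le C^p$ and $\sum\psi_j^{1/2}<\infty$, it follows that

$$\|F^{(p)}\|_\infty\le(C\zeta)^p .$$

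Split $\mathcal I_k$ into $Q=O(\log a)$ intervals of length at most $c_0\delta$. If $F$ has $p$ distinct zeros in one of them, the interpolation error formula gives, throughout that interval,

$$|F|\le\frac{(c_0\delta)^p(C\zeta)^p}{p!}\le(Cc_0)^p\le e_k^5,$$

provided that the constant $c_0$ is small enough.

The function $y_k$ is at least $1/2$ and does not depend on $\alpha_k$. Two values of $b$ for which this happens on the same interval thus differ by at most $4e_k^5$. Since $4Qe_k^5<e_k^4$, some $b\in[e_k^4,2e_k^4]$ gives fewer than $p$ zeros in each of the $Q$ intervals. Choose $\alpha_k$ accordingly. Then $S(x_k)\le Qp$, which is (6.2).

*The operator $L$.* Multiply $x_k$ by $1+\varepsilon2^{-k}$, and let $X$ have the resulting functions as its columns. By (b), (6.3) and the bounds on $\alpha_k$, the Hilbert–Schmidt norm of $X-U^\omega$ is $O(\varepsilon)$. Hence $\|X-U\|\le C\varepsilon$ by (a), and $X$ is invertible.

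Put $L=UX^{-1}$. Then $\|L-I\|\le C\varepsilon$ and

$$Lx_k=u_k,\qquad Ax_k=\gamma_k\tilde u_k,\qquad \gamma_k=(1+\varepsilon2^{-k})e_k .$$

Both $(u_k)$ and $(\tilde u_k)$ are orthonormal, and the $\gamma_k$ are strictly decreasing. This is therefore the GSVD of $(A,L)$. ■

REMARK: The same loss occurs for penalties close to the first-order Sobolev norm. Let $L_0v_j=(1+j^2)^{1/2}v_j$, so that $\|L_0x\|^2=\|x\|^2+\|x'\|^2$. Choose $\lambda$ so large that $\omega(j)+\frac12\log(1+j^2)$ is admissible. By (a), (6.3) and the boundedness of $L_0A$, the functions $(1+\zeta_k^2)^{-1/2}L_0x_k$ are the columns of an operator $X_1$ with $\|X_1-U\|\le C\varepsilon$. For $L=UX_1^{-1}L_0$ we then have $\|Lx\|=(1+O(\varepsilon))\|L_0x\|$ uniformly in $x$, and the generalized singular functions are the same $x_k$ in the same order.

## 7. Conclusion

For operators with cosine singular functions, the transfer of sign changes from the SVD to the GSVD is governed by the decay of the singular values. Geometric decay guarantees all but a bounded number of them for each bounded invertible $L$. Under Assumption 1.1 the guaranteed number is given by (1.2), and its leading term is the same for every fixed bound $K>1$ on the condition number of $L$. Under the further condition (5.1), a single $L$ near the identity attains this order for all large indices.

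The functions in these examples are still concentrated at high frequencies. They lose their sign changes by being localized in space. The operators $L$ are constructed for the purpose and are not the usual derivative operators, and we have not determined the best constant in Theorem 6.2.
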